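# Intrinsic Loss Gradient Gaussian Width: Characterization and Lower Bounds over All Parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Loss Gradient Gaussian Width (LGGW) has been proposed as an alternative to Rademacher complexity. Unlike Rademacher complexity, it changes when the same functions are parameterized differently. We ask how small it can be made for a given function class, over all architectures and any number of parameters. First, we show that this intrinsic LGGW lies essentially between $R$ and $R^2$, where $R$ is the smallest parameter norm at which the class can be represented stably under unit Gaussian weight noise. Both ends are attained. Second, we prove that averages of $N$ units, each chosen from $q$ orthogonal functions, have LGGW $\Omega(\sqrt{\min(N,q)})$ in every parameterization. This is tight up to a logarithm, and exponentially larger than communication complexity can certify. Third, we show that the intrinsic LGGW in input dimension $d$ is $\tilde\Theta(d^{1/4})$ for $\ell_1$-bounded linear predictors, and $\tilde\Theta(\sqrt d)$ for path-norm-bounded ReLU networks at inverse polylogarithmic accuracy. For both classes, the corresponding quantity in the Rademacher bound is $O(\sqrt{\log d})$.

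## 1 Introduction

Banerjee, Li, and Zhou [1], building on uniform convergence of gradients [2], bound generalization error by the Gaussian width of a model's loss gradients. Their motivation is that gradients may be simple even when predictors are not. The single-sample version of this width also appears in probability, as Eldan's gradient complexity [3].

Gradients, however, depend on the parameterization. The same dependence is a known difficulty for measures of flatness [4]. It is also an opportunity: writing a linear predictor as $u\odot u-v\odot v$ makes Euclidean methods exploit $\ell_1$ structure [5]. This raises a question. *If a class has small Rademacher complexity, does some parameterization of it have small LGGW? If not, which classes have such a parameterization?* For models linear in their parameters, this is essentially the classical question of margin complexity [6, 7]. To our knowledge, it has not been asked for general models.

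In Section 2, we define the intrinsic LGGW as the smallest width attainable with parameters in a unit ball. We show that, up to squaring, it is equivalent to the flatness under weight noise used in Gaussian PAC-Bayes margin bounds [8, 9], and that the square cannot be removed. It follows that binary classes with small intrinsic LGGW are privately learnable and have small one-way communication complexity.

In Section 3, we prove our main result, a lower bound for every parameterization of a class of averages. The known lower bounds for nonlinear representations, based on communication or on learning thresholds [11, 12, 13], cannot give such a result, because sampling a few terms compresses an average. We show that a single parameter vector with Gaussian noise cannot imitate this sampling.

In Section 4, we apply the result to two standard classes. For $\ell_1$-bounded linear predictors, both usual parameterizations have width of order $\sqrt d$. A different one has width $(d\log d)^{1/4}$, and none has width $o(d^{1/4})$. For one-hidden-layer networks of bounded path norm, no parameterization is substantially better than a lookup table. The answer to the first question is therefore negative, with an exponential gap.

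Notation: $c,c_0,c_1,\dots$ are positive absolute constants whose values may change between statements. The letter $g$ denotes a standard Gaussian vector, and $\tilde\Theta$ suppresses powers of $\log d$. Domains $\mathcal Z$ are finite. Lower bounds pass to larger domains by restriction.

## 2 Flatness based Characterization of Intrinsic Gaussian Width

Let $\mathcal F$ be a class of functions $\mathcal Z\to[-1,1]$, which may be losses or predictors.

**Definition 1 (Parameterization).** An $\epsilon$-parameterization of $\mathcal F$ consists of a dimension $p$, a convex subset $\Theta$ of the Euclidean unit ball of $\mathbb R^p$, and a real function $F(\theta;z)$ that is continuously differentiable in $\theta$ near $\Theta$. Every $f\in\mathcal F$ must have a parameter $\theta_f\in\Theta$ with $\max_z|F(\theta_f;z)-f(z)|\le\epsilon$.

**Definition 2 (Intrinsic LGGW).** For $z_1,\dots,z_n\in\mathcal Z$, let
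$$\hat\Xi_n=\Big\{\tfrac1{\sqrt n}\big[\nabla F(\theta;z_i)\big]_{i=1}^n:\theta\in\Theta\Big\}$$
be the stacked gradient set of [1]. With $\bar w(\Xi)=\mathbb E\sup_{\xi\in\Xi}|\langle\xi,g\rangle|$, define
$$\mathsf W_\epsilon(\mathcal F)=\inf_{F,\Theta}\ \sup_{n\ge1}\ \max_{z_1,\dots,z_n}\bar w(\hat\Xi_n),$$
where the infimum is over all $\epsilon$-parameterizations. The single-sample version $\mathsf W^1_\epsilon(\mathcal F)$ uses only $n=1$.

Clearly $\mathsf W^1_\epsilon\le\mathsf W_\epsilon$. We prove lower bounds for the former and upper bounds for the latter.

**Remark 1.** Both normalizations are needed. Rescaling $\theta$ makes any width small, so the invariant quantity is the radius times the width. Also, the unsymmetrized width $w$ vanishes for every linear model, however large its gradients. We have $w(\Xi)\le\bar w(\Xi)\le2w(\Xi)+\inf_{\xi\in\Xi}\|\xi\|_2$, so the distinction is immaterial under the bounded gradient assumption of [1]. □

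**Remark 2.** Apply [1, Theorem 1] with the zero gradient adjoined, and integrate along segments of $\Theta$. This bounds the Rademacher complexity of $\mathcal F$ by $\epsilon+c\,\mathsf W_\epsilon(\mathcal F)/\sqrt n$. We are asking how tight the best parameterization makes this bound. The excess risk bounds of [1] use a gradient domination constant in place of the radius, and we do not study that constant. □

**Remark 3.** Lower bounds for predictors transfer to the square loss $\ell=\frac12(y-F)^2$, since $F(\theta;x)=\frac12[\ell(\theta;x,-1)-\ell(\theta;x,1)]$. They use differentiability only through the mean value inequality, so they also cover locally Lipschitz models with Clarke gradients. □

### 2.1 Bounds based on Lookup Tables

The following construction is our baseline.

**Proposition 1.** *If every $f\in\mathcal F$ is uniformly within $\epsilon$ of a member of a finite class $\mathcal C$ of $[-1,1]$-valued functions, then $\mathsf W_\epsilon(\mathcal F)\le c\sqrt{\log(2|\mathcal C|)}$.*

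### 2.2 Main Result: Equivalence with Flatness

The next quantity involves no gradients.

**Definition 3 (Robust Radius).** $\mathsf R_\epsilon(\mathcal F)$ is the infimum of those $R$ for which there are a dimension $p$, vectors $\theta_f\in\mathbb R^p$ with $\|\theta_f\|_2\le R$, and a measurable decoder $D:\mathbb R^p\times\mathcal Z\to[-1,1]$ such that
$$\mathbb E\,|D(\theta_f+g;z)-f(z)|\le\epsilon\qquad\text{for all }f\in\mathcal F,\ z\in\mathcal Z. \tag{1}$$

Thus $\mathsf R_\epsilon^2/2$ is the smallest worst-case KL term in a PAC-Bayes margin bound whose posteriors are translates of a Gaussian prior.

**Theorem 1.** *For every $\mathcal F$, $\epsilon\ge0$, and $\eta>0$,*
$$\eta\,\mathsf R_{\epsilon+\eta}(\mathcal F)\ \le\ \mathsf W^1_\epsilon(\mathcal F)\ \le\ \mathsf W_\epsilon(\mathcal F)\ \le\ 2\,\mathsf R_\epsilon(\mathcal F)^2+1 .$$

The left inequality is attained up to constants by the classes of Corollary 1 below, with $N=q$. So is the right inequality, by a different family.

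**Theorem 2.** *For every $k\ge1$ there is a finite class $\mathcal F_k$ of $\pm1$-valued functions such that, for all $\epsilon\in(0,1/2]$,*
$$\mathsf R_\epsilon(\mathcal F_k)^2\le c_1k\log(1/\epsilon)\qquad\text{and}\qquad\mathsf W^1_\epsilon(\mathcal F_k)\ge c_2k .$$

Theorem 1 gives a first obstruction to small LGGW. Consider a random list of $L$ classifiers that, for each target in a binary class and each distribution, contains a classifier of error at most $1/4$ with probability at least $3/4$. The least possible $\log L$ is the *representation dimension* of the class [10].

**Proposition 2.** *Every $\pm1$-valued class has representation dimension at most $\mathsf R_{1/8}^2+2\le256(\mathsf W^1_{1/16})^2+2$.*

**Remark 4.** Up to constants, the representation dimension equals the sample complexity of pure differentially private learning [10] and the one-way public-coin communication complexity of evaluating the class [11]. It is also at least a constant times the Littlestone dimension [11]. By Propositions 1 and 2, thresholds on $M$ points therefore have $\mathsf W_{1/16}=\Theta(\sqrt{\log M})$, although their VC dimension is one. Livni and Moran [12] use thresholds to prove a related limitation of PAC-Bayes bounds. □

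### 2.3 Proof Sketch of Main Result

A model is Lipschitz in the seminorm defined by its gradient set. Weight noise of scale $\sigma$ therefore changes its output by at most $\sigma\bar w$ on average, which gives the left inequality.

For the right inequality, average the decoder over the noise and split the noise into two halves. One half bounds the gradients pointwise. The other half permits a PAC-Bayes bound on their supremum, of the kind used in [22], at a cost independent of $n$ and $p$.

The square arises because a decoder can first read one of $2^k$ labels and then examine a single direction selected by that label. The Gaussian width charges for all $2^k$ directions at once. Theorem 2 uses a tree of depth $k$ to force these directions into every parameterization. The proofs are in Appendix A.

## 3 Lower Bounds for Averages of Units

Let $\mathcal H=\{h_1,\dots,h_q\}$ consist of $q\ge2$ distinct functions $\mathcal Z\to\{\pm1\}$, each of mean zero under a distribution $\mathcal D$. Their average correlation, familiar from statistical query lower bounds [20], is
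$$\kappa=\frac1{q^2}\sum_{i,i'=1}^q\big|\mathbb E_{\mathcal D}[h_ih_{i'}]\big| .$$
Orthogonal functions have $\kappa=1/q$. Let $\mathcal H^{\oplus N}$ be the class of functions on $\mathcal Z^N$ of the form
$$f_u(z_1,\dots,z_N)=\frac1N\sum_{j=1}^Nh_{u_j}(z_j),\qquad u\in[q]^N .$$

### 3.1 Main Result: A Bound for Every Parameterization

**Theorem 3.** *For every such $\mathcal H$ and every $N\ge1$,*
$$4\,\mathsf W^1_{1/4}(\mathcal H^{\oplus N})\ \ge\ \mathsf R_{1/2}(\mathcal H^{\oplus N})\ \ge\ c\sqrt{\min(N,1/\kappa)} .$$

**Corollary 1.** *If the $h_i$ are orthogonal and $0\le\epsilon\le1/4$, then*
$$c_1\sqrt{\min(N,q)}\le\mathsf W^1_\epsilon(\mathcal H^{\oplus N})\le\mathsf W_\epsilon(\mathcal H^{\oplus N})\le c_2\sqrt{\min(N\log q,\ q)} .$$

**Remark 5.** The upper bounds come from a lookup table and from a linear model with one weight for each possible unit. Up to a factor $\sqrt{\log q}$, no architecture improves on the better of the two. When $N\ge q$, the linear model is optimal up to a constant. □

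**Remark 6.** A party holding $u$ can send $O(\epsilon^{-2})$ randomly chosen pairs $(j,u_j)$. This allows $f_u(z)$ to be estimated to accuracy $\epsilon$ with $O(\epsilon^{-2}\log(Nq))$ bits and no shared randomness. Communication lower bounds at constant accuracy therefore certify a width of at most $O(\sqrt{\log(Nq)})$. This includes the bound of Canonne, Guruswami, Meka, and Sudan [13] for imperfectly shared randomness, whose sparse inner product problem is the closest precedent for our hard instance. For $N=q$, Theorem 3 is exponentially stronger. □

**Remark 7.** It matters that each function is represented on all inputs by one parameter vector, as it is in any model that contains the class. If approximation is required only on average over a given distribution, with a parameter depending on that distribution, sampling gives a small lookup table. Theorem 3 limits uniform guarantees over the class. It does not say that the class is hard to learn. □

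### 3.2 Proof Sketch of Main Result

The first ingredient distinguishes Gaussian noise from arbitrary randomness. After part of the noise has been averaged out, Jensen's inequality can be reversed at the cost of a fixed exponent.

**Lemma 1.** *Let $B\subseteq\mathbb R^p$ have positive Lebesgue measure, and let $\psi_B(x)=\mathbb P(x+\frac{\sqrt3}2g\in B)$. For every $\theta$,*
$$\mathbb P(\theta+g\in B)\le e^{1/8}\exp\Big(\tfrac34\,\mathbb E\log\psi_B(\theta+\tfrac12g)\Big).$$

The second ingredient says that, after fixing $O(R^2)$ coordinates of $u$ and reweighting the rest, a noisy parameter reveals little about any remaining set of coordinates.

**Lemma 2.** *Let $\|\theta_u\|_2\le R$ for all $u\in[q]^N$. There are a set $J\subseteq[N]$ with $N-|J|\le3R^2+1$, a distribution $\nu$ on $[q]^N$, and a probability measure $\bar Q$ on $\mathbb R^p$ with the following property. For every $S\subseteq J$ and $a\in[q]^S$, the measure*
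$$B\mapsto\mathbb P_{u\sim\nu,\,g}\big(u_S=a,\ \theta_u+g\in B\big)$$
*has a density $r_a$ with respect to $\bar Q$, and $\|r_a\|^2_{L^2(\bar Q)}\le11\,(2/q)^{2|S|}$.*

The proof optimizes jointly over a partial assignment and a reference measure. The optimization over assignments adapts the blockwise density argument of [14].

Finally, we draw $z$ so that all units indexed by $J$ output $+1$, or so that all output $-1$. An accurate decoder must distinguish these cases. A second moment calculation based on Lemma 2 shows that it cannot when $N\kappa$ is small. The proofs are in Appendix B.

## 4 Intrinsic Gaussian Width of Linear Models and Neural Networks

We now take inputs $x\in\{\pm1\}^d$, with $d\ge4$. Both classes below have Rademacher complexity $O(\sqrt{\log d/n})$ [18, 19].

### 4.1 Bounds for $\ell_1$-Bounded Linear Predictors

Let $\mathcal L_d=\{x\mapsto\langle a,x\rangle:\|a\|_1\le1\}$.

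**Theorem 4 (Intrinsic LGGW: Linear Predictors).** *For $0\le\epsilon\le1/4$,*
$$c_1d^{1/4}\le\mathsf W^1_\epsilon(\mathcal L_d)\le\mathsf W_\epsilon(\mathcal L_d)\le c_2(d\log d)^{1/4}.$$
*For $0<\epsilon\le1/2$, we have $c_1d^{1/4}\le\mathsf R_\epsilon(\mathcal L_d)\le3d^{1/4}/\epsilon$.*

**Remark 8.** On the unit ball, both $\langle\theta,x\rangle$ and the diagonal network $\langle u\odot u-v\odot v,x\rangle$ have single-sample width $\bar w$ of order $\sqrt d$. Our construction stores the large coefficients in a lookup table and the remainder in a linear model. The upper bound on $\mathsf R_\epsilon$ is attained by the diagonal network itself. At constant accuracy, it is thus the flattest parameterization of $\mathcal L_d$ up to a constant factor. □

### 4.2 Bounds for ReLU Networks

Let $\phi(t)=\max(t,0)$. Let $\mathcal N_d$ be the class of networks of any finite width
$$x\mapsto\sum_kv_k\,\phi(\langle w_k,x\rangle+b_k),\qquad\sum_k|v_k|\big(\|w_k\|_1+|b_k|\big)\le1 .$$

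**Theorem 5 (Intrinsic LGGW: ReLU Networks).** *For every integer $s\ge1$ and $0\le\epsilon\le1/(20s^2)$,*
$$\mathsf W^1_\epsilon(\mathcal N_d)\ge\frac{c_1}{s^2}\left\lfloor\frac d{s\lceil d^{1/s}\rceil}\right\rfloor^{1/2}.$$
*For $0<\epsilon\le1$, we have $\mathsf W_\epsilon(\mathcal N_d)\le c_2\,\epsilon^{-2}\sqrt{d\log d}$.*

**Remark 9.** For fixed small $\epsilon$, the lower bound grows as $d^{1/2-O(\sqrt\epsilon)}$. For $s=\lceil\log_2d\rceil$ and $\epsilon=1/(20s^2)$, both bounds are $\tilde\Theta(\sqrt d)$. The lower bound uses only networks with at most $d$ hidden units, and it applies to every architecture that can express them, whatever its depth. □

## 5 Conclusions

Minimizing the LGGW over parameterizations yields a complexity measure of the function class. This measure is equivalent to flatness under Gaussian weight noise up to an unavoidable square. It can exceed both the Rademacher and the communication measures exponentially, already for $\ell_1$-bounded linear predictors. Two questions remain open: the factor $(\log d)^{1/4}$ in Theorem 4, and whether margin complexity can replace average correlation in Theorem 3.

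## A Flatness and Intrinsic Width: Proofs for Section 2

### A.1 Lookup tables

*Proof of Proposition 1.* Fix a smooth function $\varphi$ with bounded derivative that vanishes on $(-\infty,3/4]$ and has $\varphi(\sqrt3/2)=1$. On the unit ball of $\mathbb R^{\mathcal C}$, let
$$F(\theta;z)=\sum_{h\in\mathcal C}\varphi(\theta_h)h(z). \tag{2}$$
The parameter $\frac{\sqrt3}2e_h$ represents $h$. At most one coordinate of a point in the ball exceeds $3/4$. Hence every stacked gradient is a multiple, by a factor of magnitude at most $\|\varphi'\|_\infty$, of one of the vectors $n^{-1/2}[h(z_i)e_h]_{i=1}^n$. There are $|\mathcal C|$ such vectors, each of norm at most one. The Gaussian maximal inequality gives the claim. □

### A.2 Equivalence with the robust radius

For a parameterization of finite width, define the seminorm
$$\|x\|_z=\sup_{\theta\in\Theta}|\langle\nabla F(\theta;z),x\rangle| .$$
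The single-sample width at $z$ is $\mathbb E\|g\|_z$. Since $\Theta$ is convex,
$$|F(\theta;z)-F(\theta';z)|\le\|\theta-\theta'\|_z\qquad(\theta,\theta'\in\Theta). \tag{3}$$

*Proof of Theorem 1.* For the left inequality, take an $\epsilon$-parameterization with $\max_z\mathbb E\|g\|_z\le w$, where $w>0$. By (3), the function
$$\tilde F(x;z)=\inf_{\theta\in\Theta}\{F(\theta;z)+\|x-\theta\|_z\}$$
agrees with $F$ on $\Theta$ and is 1-Lipschitz for $\|\cdot\|_z$ on $\mathbb R^p$. Put $\sigma=\eta/w$, and let $D(y;z)$ be $\tilde F(\sigma y;z)$ clipped to $[-1,1]$. Then
$$\mathbb E|D(\theta_f/\sigma+g;z)-f(z)|\le\epsilon+\sigma\,\mathbb E\|g\|_z\le\epsilon+\eta .$$
Thus $\mathsf R_{\epsilon+\eta}\le w/\eta$.

For the right inequality, suppose (1) holds with radius $R>0$. On the unit ball, the smooth function $F(\theta;z)=\mathbb ED(R\theta+g;z)$ is an $\epsilon$-parameterization. Let $H(x;z)=\mathbb ED(x+g/\sqrt2;z)$. Its gradient $\sqrt2\,\mathbb E[g\,D(x+g/\sqrt2;z)]$ has norm at most $\sqrt2$.

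Fix $z_1,\dots,z_n$ and put $V(x)=n^{-1/2}[\nabla H(x;z_i)]_{i=1}^n$, so that $\|V(x)\|_2\le\sqrt2$. With $P_\theta=\mathcal N(R\theta,I/2)$, the stacked gradient of $F$ is $\xi(\theta)=R\,\mathbb E_{P_\theta}V$. Also $\mathrm{KL}(P_\theta\|P_0)\le R^2$. For $\gamma\in\mathbb R^{np}$ and $\lambda>0$, the Donsker–Varadhan inequality gives
$$\sup_\theta|\langle\xi(\theta),\gamma\rangle|\le\frac R\lambda\Big(R^2+\log\mathbb E_{x\sim P_0}e^{\lambda|\langle V(x),\gamma\rangle|}\Big).$$
Average over a standard Gaussian $\gamma$. By Jensen's inequality and $\mathbb E_\gamma e^{\lambda|\langle V(x),\gamma\rangle|}\le2e^{\lambda^2}$,
$$\bar w(\hat\Xi_n)\le R\,(R^2+1+\lambda^2)/\lambda .$$
Taking $\lambda=\sqrt{R^2+1}$ gives $\bar w(\hat\Xi_n)\le2R\sqrt{R^2+1}\le2R^2+1$. □

*Proof of Proposition 2.* Suppose (1) holds with $\epsilon=1/8$ and radius $R$. Fix a target $f$ and a distribution on $\mathcal Z$. Let $B$ be the set of $y$ for which $\operatorname{sign}D(y;\cdot)$ has error at most $1/4$. A wrong sign implies $|D-f|\ge1$, so Markov's inequality gives $\mathbb P(\theta_f+g\in B)\ge1/2$. By Cauchy–Schwarz,
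$$\mathbb P(\theta_f+g\in B)^2\le e^{R^2}\,\mathbb P(g\in B).$$
Hence $\lceil6e^{R^2}\rceil$ independent standard Gaussian vectors all miss $B$ with probability at most $e^{-3/2}<1/4$. The logarithm of this list size is at most $R^2+2$. The second inequality is Theorem 1 with $\epsilon=\eta=1/16$. □

### A.3 The square is necessary

We use Talagrand's comparison theorem [16, Theorem 2.4.12] in the following form. If $\mathbb Ee^{\langle y,X\rangle}\le e^{\|y\|_2^2/(2t)}$ for all $y$, then every seminorm satisfies
$$\mathbb E\|X\|\le c_0\,t^{-1/2}\,\mathbb E\|g\| . \tag{4}$$
We also need an exponential tilting argument of mean-field type.

**Lemma 3.** *Let $x_1,\dots,x_M$ lie in the unit ball, and let $t>0$. There is a distribution $\nu$ on $[M]$ with $\max_a\nu(a)\le e^{2t}/M$ such that, for $a\sim\nu$ and $m=\mathbb Ex_a$, the vector $X=x_a-m$ satisfies the hypothesis of (4).*

*Proof.* Let $m$ maximize $\Psi(m)=\log\sum_ae^{t\langle m,x_a\rangle}-t\|m\|_2^2/2$, and let $\nu(a)\propto e^{t\langle m,x_a\rangle}$. Stationarity gives $m=\mathbb E_\nu x_a$. Thus $\|m\|_2\le1$, which gives the bound on $\nu$. Finally,
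$$\mathbb E_\nu e^{\langle y,x_a-m\rangle}=\exp\Big(\Psi(m+y/t)-\Psi(m)+\frac{\|y\|_2^2}{2t}\Big)\le e^{\|y\|_2^2/(2t)} .\qquad\square$$

*Proof of Theorem 2.* Put $t=\max(64c_0^2k^4,\ 512k^22^k)$ and $M=\lceil8e^{2t}\rceil$. Consider the complete $M$-ary tree of depth $k$. An input $z=(z_l)_{l\in[2^k]}$ is a list of non-root vertices. For a label $l\in[2^k]$ and a leaf $u$, let $f_{l,u}(z)=1$ if $z_l$ lies on the path from the root to $u$, and $f_{l,u}(z)=-1$ otherwise. These functions form $\mathcal F_k$.

*Upper bound.* Let $A^2=8\log(8/\epsilon)$. Represent $f_{l,u}$ by $A(\sqrt k\,e_l,\sum_ve_v)$, where $v$ ranges over the $k$ non-root vertices of the path to $u$. The squared norm is $2A^2k$. The decoder lets $\hat l$ index the largest coordinate in the first block. It outputs $1$ if coordinate $z_{\hat l}$ of the second block exceeds $A/2$, and $-1$ otherwise. Its error probability is at most $2^ke^{-A^2k/4}+e^{-A^2/8}\le\epsilon/4$, which implies (1).

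*Lower bound.* Take a $1/2$-parameterization and let $w=\max_z\mathbb E\|g\|_z$. We may assume $w\le k$. Every gradient then has norm at most $\sqrt{\pi/2}\,w$, so $\|x\|_z\le2k\|x\|_2$. By (3),
$$f(z)\ne f'(z)\quad\Longrightarrow\quad\|\theta_f-\theta_{f'}\|_z\ge1. \tag{5}$$

Fix a label $l$, and set $m_l(u)=\theta_{f_{l,u}}$ at the leaves. Working upward, apply Lemma 3 to the children of each internal vertex $v$. This gives a distribution $\nu_{l,v}$ on the children and a mean $m_l(v)$ in the unit ball. Along the random downward walk with these transition probabilities, $m_l$ is a martingale. Two facts follow.

* By (4), each increment has expected $z$-seminorm at most $c_0k/\sqrt t$. So for every vertex $v$ and every $z$, some leaf $u$ below or equal to $v$ satisfies $\|m_l(u)-m_l(v)\|_z\le c_0k^2/\sqrt t\le1/8$.
* The expected squared norms of the $k$ increments sum to at most one. So some internal vertex $v_l$ satisfies $\mathbb E_{a\sim\nu_{l,v_l}}\|m_l(a)-m_l(v_l)\|_2^2\le1/k$.

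We now choose vertices $z_l$ and vectors $\delta_l$ successively for $l=1,\dots,2^k$. Let $\Pi_l$ be the orthogonal projection onto the span of $\delta_1,\dots,\delta_{l-1}$. Draw $a,a'$ independently from $\nu_{l,v_l}$ and put $\delta=m_l(a)-m_l(a')$. By Lemma 3, the covariance of $\delta$ is at most $2I/t$. Therefore
$$\mathbb P(a=a')\le\tfrac18,\qquad\mathbb P\big(\|\delta\|_2^2>\tfrac8k\big)\le\tfrac14,\qquad\mathbb P\big(\|\Pi_l\delta\|_2>\tfrac1{8k}\big)\le\frac{128k^22^k}t\le\tfrac14 .$$
Fix an outcome avoiding all three events, and set $z_l=a$ and $\delta_l=\delta$.

For the resulting input $z$, we have $f_{l,u}(z)=1$ for leaves in the subtree of $a$, and $f_{l,u}(z)=-1$ for leaves in the subtree of $a'$. By (5) and the first fact, $\|\delta_l\|_z\ge3/4$. Also $\|\Pi_l\delta_l\|_z\le1/4$. The vectors $\delta_l-\Pi_l\delta_l$ are thus orthogonal, with $z$-seminorm at least $1/2$ and Euclidean norm at most $\sqrt{8/k}$. Normalizing them gives $2^k$ orthonormal vectors $b_l$ with $\|b_l\|_z\ge\sqrt{k/32}$. With $g_l=\langle g,b_l\rangle$,
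$$w\ge\mathbb E\|g\|_z\ge\mathbb E\Big\|\sum_lg_lb_l\Big\|_z\ge\sqrt{k/32}\ \mathbb E\max_{l\le2^k}|g_l|\ge ck .$$
The second inequality is Jensen's. For the third, condition on the magnitudes $|g_l|$ and average over all signs except that of the largest. □

## B Averages of Units: Proofs for Section 3

### B.1 A reverse Jensen inequality

*Proof of Lemma 1.* Write $\psi=\psi_B$ and $\tau=\sqrt3/2$. The claim is trivial if $B$ has null complement, so assume $0<\psi<1$.

For an event $A$ and a vector $y$, Jensen's inequality gives $e^{\langle y,\mathbb E[g|A]\rangle}\le e^{\|y\|_2^2/2}/\mathbb P(A)$. Taking $y=\mathbb E[g|A]$ yields $\|\mathbb E[g|A]\|_2^2\le2\log(1/\mathbb P(A))$. Since
$$\nabla\log\psi(x)=\tau^{-1}\,\mathbb E[g\mid x+\tau g\in B],$$
the function $\sqrt{-2\log\psi}$ is $\tau^{-1}$-Lipschitz. This is the Euclidean case of Hamilton's gradient estimate [15].

It follows that $U=\sqrt{-2\log\psi(\theta+g/2)}$ is a $1/\sqrt3$-Lipschitz function of $g$. Let $\bar U=\mathbb EU$. Gaussian concentration and the Gaussian Poincaré inequality [17, Theorems 5.5 and 3.20] give
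$$\mathbb Ee^{-\lambda U}\le e^{-\lambda\bar U+\lambda^2/6},\qquad\mathbb EU^2\le\bar U^2+\tfrac13 .$$
Use $-U^2/2\le\lambda^2/2-\lambda U$ with $\lambda=3\bar U/4$. Then
$$\mathbb P(\theta+g\in B)=\mathbb Ee^{-U^2/2}\le e^{-3\bar U^2/8}\le e^{1/8}e^{-3\mathbb EU^2/8},$$
which is the claim. □

### B.2 Choosing the reference measure

*Proof of Lemma 2.* Let $P_u=\mathcal N(\theta_u,I/4)$. For a partial assignment $\rho$ fixing $|\rho|$ coordinates, let $\mu_\rho$ be uniform on its extensions in $[q]^N$. For a probability measure $Q$ on $\mathbb R^p$, define
$$\Lambda(\rho,Q)=2^{-|\rho|}\,\mathbb E_{u\sim\mu_\rho}e^{-\mathrm{KL}(P_u\|Q)},$$
with $e^{-\infty}=0$. Taking $\rho$ empty and $Q=\mathcal N(0,I/4)$ shows that $e^{-2R^2}\le\sup\Lambda\le1$.

Choose $(\rho,Q)$ with $\Lambda(\rho,Q)\ge\frac12\sup\Lambda$. Then $2^{-|\rho|}\ge\frac12e^{-2R^2}$, so $|\rho|\le3R^2+1$. Let $J$ be the set of unfixed coordinates, and put
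$$\nu(u)\propto\mu_\rho(u)\,e^{-\mathrm{KL}(P_u\|Q)},\qquad\bar Q=Q*\mathcal N(0,3I/4).$$
The measure $\bar Q$ has an everywhere positive density, so each $r_a$ exists.

Fix $S\subseteq J$, $a\in[q]^S$, and a set $B$ of positive Lebesgue measure. Since $\int\psi_B\,dQ=\bar Q(B)$, the formula $dQ_B=\psi_B\,dQ/\bar Q(B)$ defines a probability measure. Let $L_u=\mathbb E_{P_u}\log\psi_B$, which is finite by the Lipschitz bound in Section B.1. Then
$$\mathrm{KL}(P_u\|Q_B)=\mathrm{KL}(P_u\|Q)-L_u+\log\bar Q(B),$$
and hence
$$\Lambda(\rho\cup a,Q_B)=\Lambda(\rho,Q)\,\Big(\frac q2\Big)^{|S|}\,\frac{\mathbb E_\nu[\mathbf 1\{u_S=a\}e^{L_u}]}{\bar Q(B)} .$$
The left side is at most $2\Lambda(\rho,Q)$. Therefore
$$\mathbb E_\nu[\mathbf 1\{u_S=a\}e^{L_u}]\le2(2/q)^{|S|}\,\bar Q(B). \tag{6}$$
The case $B=\mathbb R^p$ gives $\nu(u_S=a)\le2(2/q)^{|S|}$. By Lemma 1, Hölder's inequality, and (6),
$$\int_Br_a\,d\bar Q\le e^{1/8}\,\mathbb E_\nu[\mathbf 1\{u_S=a\}e^{3L_u/4}]\le A\,\bar Q(B)^{3/4},\qquad A:=2e^{1/8}(2/q)^{|S|}.$$
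The resulting inequality also holds for null sets $B$. Taking $B=\{r_a>t\}$ gives $\bar Q(r_a>t)\le(A/t)^4$. Thus
$$\|r_a\|^2_{L^2(\bar Q)}\le A^2+\int_A^\infty2t\,(A/t)^4\,dt=2A^2\le11\,(2/q)^{2|S|}.\qquad\square$$

### B.3 The second moment argument

*Proof of Theorem 3.* The first inequality follows from Theorem 1. For the second, suppose (1) holds for $\mathcal H^{\oplus N}$ with $\epsilon=1/2$ and radius $R$.

*Step 1: small cases.* Since $h_1\ne h_2$, two members of the class take the values $1$ and $-1$ at a common input. The mean outputs of the decoder there differ by at least one. The map $\theta\mapsto\mathbb ED(\theta+g;z)$ is 1-Lipschitz, so $R\ge1/2$.

Let $N_0=\min(N,\lfloor1/(1000\kappa)\rfloor)$. If $N_0<16$, the bound $R\ge1/2$ suffices. Otherwise it suffices to show $R^2\ge N_0/48$. Suppose that $N_0\ge16$ and $R^2<N_0/48$.

*Step 2: restriction.* Split $[N]$ into $N_0$ nonempty groups of size at most $2N/N_0$. Restrict both $u$ and $z$ to be constant on each group. The decoder then represents
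$$f_u(z)=\sum_{j=1}^{N_0}\omega_jh_{u_j}(z_j),\qquad u\in[q]^{N_0},$$
where $\sum_j\omega_j=1$ and $0<\omega_j\le2/N_0$. Apply Lemma 2 to this family. At most $3R^2+1\le N_0/8$ coordinates lie outside $J$, so $\sum_{j\in J}\omega_j\ge3/4$.

*Step 3: the decoder correlates with a test function.* Let $u\sim\nu$, $z\sim\mathcal D^{N_0}$, and $g$ be independent. Define
$$\Delta(u,z)=\frac12\prod_{j\in J}\big(1+h_{u_j}(z_j)\big)-\frac12\prod_{j\in J}\big(1-h_{u_j}(z_j)\big)=\sum_{\substack{S\subseteq J\\|S|\text{ odd}}}\ \prod_{j\in S}h_{u_j}(z_j).$$
For each $u$, both products in the middle expression are nonnegative with mean one. Hence $\mathbb E_z|\Delta|\le1$. Independence and $h_i^2=1$ give $\mathbb E_z[\Delta f_u]=\sum_{j\in J}\omega_j$. By (1),
$$T:=\mathbb E\big[\Delta(u,z)\,D(\theta_u+g;z)\big]\ge\tfrac34-\tfrac12=\tfrac14 . \tag{7}$$

*Step 4: no decoder has this correlation.* For $S\subseteq J$, put
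$$G_S(y,z)=\sum_{a\in[q]^S}r_a(y)\prod_{j\in S}h_{a_j}(z_j).$$
By the definition of $r_a$, we have $T=\langle D,\sum_{|S|\text{ odd}}G_S\rangle$ in $L^2(\bar Q\otimes\mathcal D^{N_0})$. The functions $G_S$ are pairwise orthogonal, because the $h_i$ have mean zero. By Cauchy–Schwarz and Lemma 2,
$$\|G_S\|^2\le\sum_{a,a'\in[q]^S}\|r_a\|\,\|r_{a'}\|\prod_{j\in S}\big|\mathbb E[h_{a_j}h_{a'_j}]\big|\le11\,(2/q)^{2|S|}(q^2\kappa)^{|S|}=11\,(4\kappa)^{|S|}.$$
Since $|D|\le1$ and $N_0\kappa\le10^{-3}$,
$$T^2\le11\big((1+4\kappa)^{N_0}-1\big)\le11\,(e^{0.004}-1)<\tfrac1{16}.$$
This contradicts (7). □

*Proof of Corollary 1.* The lower bound is Theorem 3 with $\kappa=1/q$. Proposition 1 gives the upper bound $c\sqrt{N\log q}$. The linear model
$$F(\theta;z)=N^{-1/2}\sum_{j,i}\theta_{j,i}h_i(z_j)$$
represents $f_u$ at the unit vector $N^{-1/2}\sum_je_{j,u_j}$. Its stacked gradient set is a single vector of norm $\sqrt q$, so its width is at most $\sqrt q$. □

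## C Linear Models and Neural Networks: Proofs for Section 4

### C.1 Linear predictors

*Proof of Theorem 4.* For the lower bounds, take $N=q=\lfloor\sqrt d\rfloor$, and let $\mathcal H$ be the coordinate functions on $\{\pm1\}^q$ under the uniform distribution. Place $N$ blocks of $q$ coordinates in $[d]$ and fix the unused inputs. Then $\mathcal H^{\oplus N}$ is a subclass of $\mathcal L_d$, and Theorem 3 gives both lower bounds.

For the upper bound on $\mathsf W_0$, let $k=\lceil\sqrt{d/\log d}\rceil$. Given $\|a\|_1\le1$, round each coordinate toward zero to a multiple of $1/k$, obtaining $\tilde a$. There are at most $(2d+1)^k$ possible vectors $\tilde a$, all in the $\ell_1$ ball, and
$$\|a-\tilde a\|_2^2\le\|a-\tilde a\|_\infty\|a-\tilde a\|_1\le1/k .$$
Let $F_1$ be the lookup model (2) for the functions $\langle\tilde a,\cdot\rangle$. On the unit ball of the product space, put
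$$F(\theta,\theta';x)=F_1(\theta;x)+\frac2{\sqrt k}\langle\theta',x\rangle .$$
The point $\big(\frac{\sqrt3}2e_{\tilde a},\frac{\sqrt k}2(a-\tilde a)\big)$ lies in this ball and represents $\langle a,\cdot\rangle$ exactly. The width is at most the sum of the widths of the two blocks, which is at most
$$c\sqrt{k\log d}+2\sqrt{d/k}\le c_2(d\log d)^{1/4}.$$

For the upper bound on $\mathsf R_\epsilon$, let $R^2=8\epsilon^{-2}\sqrt d$. Represent $a$ by $R(\sqrt{a_+},\sqrt{a_-})\in\mathbb R^{2d}$, with coordinatewise square roots of the positive and negative parts. Let $(y,y')$ be the noisy parameter. The statistic $R^{-2}\sum_ix_i(y_i^2-y_i'^2)$ has mean $\langle a,x\rangle$ and variance at most $(4R^2+4d)/R^4\le\epsilon^2$. Clipping it to $[-1,1]$ gives (1). □

### C.2 ReLU networks

*Proof of Theorem 5.* For the lower bound, let $b=\lceil d^{1/s}\rceil$ and $N=\lfloor d/(sb)\rfloor$. We may assume $N\ge1$. Take $N$ disjoint blocks of inputs, each made of $s$ groups of $b$ coordinates. Let $\mathcal H$ consist of the parities on a block that use one coordinate from each group. These are $q=b^s\ge d\ge N$ orthogonal functions of mean zero.

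A parity of $s$ coordinates is a function of their sum $t\in\{-s,-s+2,\dots,s\}$. Its piecewise linear interpolation has slopes $\pm1$, so on these points it equals
$$\pm\phi(1)+\sum_{l=0}^{s-1}\beta_l\,\phi(t+s-2l),\qquad|\beta_l|\le2 .$$
This network has path norm at most $1+4s^2\le5s^2$. Averaging over the blocks shows that $(5s^2)^{-1}\mathcal H^{\oplus N}\subseteq\mathcal N_d$. After merging the constant terms, these networks have at most $Ns+1\le d$ hidden units.

Multiplying an $\epsilon$-parameterization of $\mathcal N_d$ by $5s^2$ therefore gives a $1/4$-parameterization of $\mathcal H^{\oplus N}$. Corollary 1 yields $5s^2\,\mathsf W^1_\epsilon(\mathcal N_d)\ge c\sqrt N$.

For the upper bound, we use Maurey's sampling argument [21] in both layers. With $\tilde x=(x,1)$, write $f\in\mathcal N_d$ as $\sum_kv_k\phi(\langle w_k,\tilde x\rangle)$, where $\|w_k\|_1=1$ and $\sum_k|v_k|\le1$. Define a random function $h$ as follows. Choose $k$ with probability $|v_k|$, and let $h=0$ with the remaining probability. Given $k$, let $\hat w$ be the average of $r=\lceil4/\epsilon^2\rceil$ independent signed basis vectors with mean $w_k$, and let $h(x)=\operatorname{sign}(v_k)\,\phi(\langle\hat w,\tilde x\rangle)$.

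Then $|h|\le1$, and $|\mathbb Eh(x)-f(x)|\le r^{-1/2}\le\epsilon/2$ for every $x$. Average $m=\lceil8(d+1)/\epsilon^2\rceil$ independent copies of $h$. By Hoeffding's inequality and a union bound, the average deviates from $\mathbb Eh$ by more than $\epsilon/2$ somewhere on the cube with probability at most $2^{d+1}e^{-m\epsilon^2/8}<1$.

The possible averages therefore form a uniform $\epsilon$-cover of $\mathcal N_d$. Since $h$ takes at most $2(2d+2)^r+1$ values, the logarithm of the size of this cover is at most $c\,\epsilon^{-4}d\log d$. Proposition 1 completes the proof. □
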